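# Scale-free losses for multiscale data and cumulant gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether multiscale data must slow down training, or whether a different loss can remove the slowdown. For data with independent, uniformly distributed principal components, we show that gradient descent on the fourth cumulant of the residual is unaffected by the scales. When the learning rate is multiplied by 9 at each step, the least-squares gradient decays like $3^{-t}$ for every covariance matrix. This rate is exactly optimal among span methods that use four moments of the residual. Regression with condition number $\kappa$ in dimension $d$ thus takes $O(\log(\kappa d))$ steps, with polynomially many samples, whereas Gaussian data with the same covariance can require order $\sqrt\kappa$ steps. The speedup extends to every non-Gaussian law with finite moments. A multilevel version handles arbitrary labels and gives a one-pass solver with linear memory.

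## 1 Introduction

The principal components of a dataset often differ in size by many orders of magnitude. He, Liu and Tsai (2024) call such data *multiscale*, and they show that the $\ell^2$ and cross-entropy losses inherit the scales. Their multirate gradient descent (MrGD) assigns one learning rate to each scale. For $m$ well-conditioned eigenvalue clusters with consecutive ratio $r\ll1$, it reaches accuracy $\varepsilon$ in $O(|\log r|^{m-1}|\log\varepsilon|)$ steps.

For methods that query the gradient of the least-squares loss, this bound is essentially optimal (Kelner et al., 2022). Without clusters, the optimal bound is $\sqrt\kappa\,|\log\varepsilon|$ (Nemirovsky, 1992; Dereziński et al., 2026). The only faster method in the comparison of He et al. is multigrid, which needs information about the eigenspaces.

These lower bounds take the loss as given. The least-squares loss depends on the features only through their covariance, but the data model of He et al. specifies more: the components are *uniformly* distributed. This suggests a question. *Is there a loss for which the same multiscale data do not induce multiscale training dynamics?*

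There is such a loss. It suffices to backpropagate $\rho\,(3\langle\rho^2\rangle-\rho^2)$ in place of the residual $\rho$, where $\langle\cdot\rangle$ is the average over the data, and to increase the learning rate geometrically. Each step still costs one forward and one backward pass, and no spectral information is used.

Our main results are as follows.

1. We solve the population dynamics of this cumulant gradient descent (CuGD) in closed form, extend the convergence to finite samples, and prove a matching lower bound (Theorems 3.1 and 3.2).
2. We give a multilevel scheme that applies the inverse covariance to any vector in polylogarithmically many steps, with a sample size that grows as an arbitrarily small power of $\kappa$ (Theorem 3.4). It covers convex losses with arbitrary labels, and streaming regression.
3. For general independent principal components, we show that only the scales of the Gaussian components affect the number of steps, up to logarithmic factors (Theorem 3.7).

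The required sample sizes are large, at least of order $d^4$. The gains concern sequential steps, or samples under a memory constraint. We claim no saving in total arithmetic, and all results assume exact arithmetic.

### 1.1 Related Work

**Multiple learning rates and their limits.** Oymak (2021), Goujaud et al. (2022) and Kelner et al. (2022) also exploit spectral gaps with cyclical or nested learning rates. Braverman et al. (2020), Chewi et al. (2023) and Dereziński et al. (2026) prove lower bounds for randomized matrix–vector algorithms. Their hard instances are rotation invariant, which uniform data are not. Our Gaussian baseline, Proposition 2.4, adapts the block Krylov reduction of the last two papers and is included only for comparison.

**Cumulant losses.** Our loss is the least mean kurtosis criterion of Tanrikulu and Constantinides (1994), introduced in adaptive filtering for its robustness to noise. Additivity of cumulants over independent components is the basis of independent component analysis (Comon, 1994; Frieze et al., 1996). That literature recovers the components, usually after whitening. CuGD does neither. To our knowledge, the use of cumulants to remove ill-conditioning is new.

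**Increasing learning rates.** Ho et al. (2022) obtain linear convergence on degenerate losses from geometrically increasing learning rates. Their admissible growth factor deteriorates with the conditioning of the loss. Composing Chebyshev polynomials to invert a matrix in $O(\log\kappa)$ iterations is classical (Pan and Schreiber, 1991), but it requires matrix–matrix products. CuGD obtains such a composition from matrix–vector products with the data.

## 2 The loss landscape

We begin with the data model.

**Assumption 2.1.** The features $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^d$ are i.i.d. copies of
$$\mathbf x=UD\mathbf z,\qquad D=\operatorname{diag}(\sqrt{\sigma_1},\dots,\sqrt{\sigma_d}),\qquad \sigma_j\in[1/\kappa,1],$$
where $U$ is orthogonal, $d,\kappa\ge2$, and the $z_j$ are independent with mean 0 and variance 1. The matrices $U$ and $D$ are unknown. The data are *uniform* if each $z_j$ is uniform on $[-\sqrt3,\sqrt3]$, and *Gaussian* if each $z_j$ is Gaussian.

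The model of He et al., read with independent groups that are uniform on cubes, is the case of uniform data with a few widely separated values of $\sigma_j$. We allow any spectrum.

Write $\Sigma=UD^2U^T$ and $\|w\|_A=(w^TAw)^{1/2}$. Let $\langle\cdot\rangle$ denote the population mean and $\langle\cdot\rangle_N$ the sample mean. Unless stated otherwise, the labels are $g(\mathbf x)=\theta^*\cdot\mathbf x$. The residual is $\rho=\theta\cdot\mathbf x-g(\mathbf x)$, so the root-mean-square test error is $\|\theta-\theta^*\|_\Sigma$.

### 2.1 The cumulant loss with uniform data

Define the least-squares loss and the cumulant loss by
$$\mathcal L(\theta)=\tfrac12\langle\rho^2\rangle,\qquad \mathcal K(\theta)=\tfrac5{24}\big(3\langle\rho^2\rangle^2-\langle\rho^4\rangle\big).$$
Their sample versions are $\mathcal L_N$ and $\mathcal K_N$. In particular,
$$\nabla\mathcal K_N(\theta)=\tfrac56\big\langle\rho\,(3\langle\rho^2\rangle_N-\rho^2)\,\mathbf x\big\rangle_N.\tag{1}$$

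**Proposition 2.2.** For uniform data, let $v=U^T\nabla\mathcal L(\theta)$. The step $\theta\mapsto\theta-\eta\nabla\mathcal K(\theta)$ acts on $v$ by
$$v_j\mapsto v_j-\eta v_j^3,\qquad j=1,\dots,d.\tag{2}$$

*Proof.* Put $u=U^T(\theta-\theta^*)$, so that $\rho=\sum_j\sqrt{\sigma_j}\,u_jz_j$ and $v_j=\sigma_ju_j$. Independence and $\langle z_j^4\rangle=9/5$ give
$$\langle\rho^4\rangle=3\langle\rho^2\rangle^2-\tfrac65\sum_j\sigma_j^2u_j^4.$$
Hence $\mathcal K=\frac14\sum_j\sigma_j^2u_j^4$, and the step is $u_j\mapsto u_j-\eta\sigma_j^2u_j^3$. Multiply by $\sigma_j$. ∎

A step on $\mathcal L$ acts by $v_j\mapsto v_j-\eta\sigma_jv_j$, so each scale needs its own learning rate. In (2) the scales have cancelled.

### 2.2 Arbitrary losses with Gaussian data

For Gaussian data, $\mathcal K$ vanishes identically. To see that no other loss can replace it, we use a general notion of a training step. Let $X\in\mathbb R^{N\times d}$ be the feature matrix.

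**Definition 2.3.** A *method of width $n$* knows the labels. In one *step* it chooses $W\in\mathbb R^{d\times n}$ and receives $XW$, then chooses $G\in\mathbb R^{N\times n}$ and receives $X^TG$. Its choices may be adaptive and randomized. It outputs a predictor $\mathbf x\mapsto f(W^T\mathbf x)$, with $f$ and $W\in\mathbb R^{d\times n}$ of its choice.

This includes backpropagation through any network with $n$ first-layer units, with any loss and optimizer. Evaluating (1) is one step of width one. For compact $S\subset[1/\kappa,1]$, put
$$E_T(S)=\min_{\deg p\le T,\ p(0)=1}\ \max_{\lambda\in S}|p(\lambda)|.$$
The classical Chebyshev formula gives
$$E_T([1/\kappa,1])\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^T\ge1-\frac{2T}{\sqrt\kappa}.\tag{3}$$

**Proposition 2.4.** Let $d\ge16n(T+1)^2$. For every $N$ and every $T$-step method of width $n$, there are Gaussian data with all $\sigma_j\in S$ and $\|\theta^*\|_\Sigma=1$ on which the root-mean-square test error is at least $E_T(S)/2$, with probability at least $1/2$.

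*Proof.* See Appendix D.2. ∎

## 3 Cumulant gradient descent

We now turn (2) into algorithms. The data are uniform in Sections 3.1 and 3.2, and $C$ denotes a sufficiently large absolute constant there.

### 3.1 Cumulant gradient descent for linear regression

After rescaling, (2) is the triple-angle map $s\mapsto3s-4s^3$. Multiplying the learning rate by 9 at each step preserves this form. A slightly smaller factor leaves room for sampling error.

> **Algorithm 1: Cumulant Gradient Descent (CuGD)**
>
> **Input:** an initial guess $\theta_0$, a rate $\gamma\in(1,3]$, and a number of steps $T$.
>
> 1. Set $R=2\|\nabla\mathcal L_N(\theta_0)\|$. If $R=0$, return $\theta_0$.
> 2. For $t=0,\dots,T-1$, set $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal K_N(\theta_t)$, where $\eta_t=\dfrac{4\gamma^{2t}}{3R^2}$.
>
> **Output:** $\theta_T$.

Write $v_t=U^T\nabla\mathcal L(\theta_t)$.

**Theorem 3.1.**

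(a) With population gradients, $\gamma=3$, and any positive $R\ge\|v_0\|_\infty$,
$$v_{t,j}=3^{-t}R\,\sin\big(3^t\arcsin(v_{0,j}/R)\big).$$
In particular, $\|v_t\|_\infty\le3^{-t}R$ for every spectrum.

(b) Let $1<\gamma<3$, $\ell\ge d$ and $N\ge C(3-\gamma)^{-2}\ell^4\kappa^3$. With probability at least $1-e^{-\ell}$, Algorithm 1 satisfies, for all $\theta^*$, $\theta_0$ and $t$,
$$\|\nabla\mathcal L(\theta_t)\|\le3\sqrt d\,\gamma^{-t}\|\nabla\mathcal L(\theta_0)\|,\qquad \|\theta_t-\theta^*\|_\Sigma\le3\sqrt{\kappa d}\,\gamma^{-t}\|\theta_0-\theta^*\|_\Sigma.$$

*Proof.* See Appendix B.1. ∎

To state the matching lower bound, call an iteration a *fourth-order span method* if
$$\theta_{t+1}\in\theta_0+\operatorname{span}\big\{\nabla\langle\rho^i\rangle(\theta_s):s\le t,\ 1\le i\le4\big\}.$$
The coefficients may depend on the instance. This allows momentum, line search and conjugate gradients, applied to any differentiable function of the first four moments of the residual.

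**Theorem 3.2.** Let $T\ge1$.

(a) There is an instance with uniform data, $d=(3^T+1)/2$ and $\kappa=9^T$, on which every fourth-order span method has $\|v_T\|_\infty\ge3^{-T}\|v_0\|_\infty>0$.

(b) If $3^T\le\sqrt\kappa/2$ and $d\ge\sqrt\kappa$, there is an instance with uniform data on which every such method has $\|\theta_T-\theta^*\|_\Sigma>\frac13\|\theta_0-\theta^*\|_\Sigma$.

*Proof.* See Appendix B.2. ∎

By (a), the schedule of Theorem 3.1(a) with $R=\|v_0\|_\infty$ is exactly minimax optimal in this class, for all $T$ at once. By (b), the logarithm of $\kappa$ is necessary for the test error.

**Remark 3.3.** The proof of Proposition 2.2 uses only independence and the fourth cumulant. If the $z_j$ share any nonzero fourth cumulant $c$, then Theorem 3.1(a) holds with $5/24$ replaced by $-1/(4c)$.

#### 3.1.1 Comparison with least-squares methods

Take $\kappa\ge16$ and $d=\lceil4n\kappa\rceil$. By Proposition 2.4 and (3), a method of width $n$ needs more than $\sqrt\kappa/4$ steps to reach error below $1/4$, with probability above $1/2$, on all Gaussian instances. On uniform data with the same covariance and target, CuGD needs $O(\log(n\kappa))$ steps. The two problems have the same population least-squares loss, so that loss does not determine the cost of training.

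Table 1 compares the step counts. In the setting of He et al., CuGD replaces a product of logarithms by a sum, at the cost of an additive $\log d$.

**Table 1.** Order of the number of steps needed for relative error $\varepsilon$ on uniform data. In the second column, $m$ is fixed and the clusters have bounded condition numbers.

| Method | $m$ clusters with ratio $r$ | Arbitrary spectrum | Information used |
|---|---|---|---|
| GD | $r^{1-m}\lvert\log\varepsilon\rvert$ | $\kappa\lvert\log\varepsilon\rvert$ | largest eigenvalue |
| Chebyshev | $r^{(1-m)/2}\lvert\log\varepsilon\rvert$ | $\sqrt\kappa\,\lvert\log\varepsilon\rvert$ | extreme eigenvalues |
| MrGD; Kelner et al. | $\lvert\log r\rvert^{m-1}\lvert\log\varepsilon\rvert$ | no gain over the above | eigenvalue clusters |
| CuGD | $m\lvert\log r\rvert+\log(d/\varepsilon)$ | $\log(\kappa d/\varepsilon)$ | none |

### 3.2 Multilevel cumulant descent for convex problems

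Theorem 3.1 needs exact linear labels and a sample size cubic in $\kappa$. We relax both requirements by using the cumulant as a preconditioner.

Let $\Sigma_N=\langle\mathbf x\mathbf x^T\rangle_N$, and let $Q_N$ be the loss $\mathcal K_N$ with all labels set to zero. Evaluating $\Sigma_Nw$ or $\nabla Q_N(w)$ takes one step. We solve a chain of shifted systems $\Sigma+\lambda_iI$, each preconditioned by the previous one. Such chains are a standard device; see Li et al. (2013). At each level, the cumulant only has to overcome a condition number of order $\kappa^{1/k}$.

> **Algorithm 2: Multilevel cumulant solver**
>
> **Parameters:** a number of levels $k\ge1$, and
> $$B=(16\kappa)^{1/k},\quad\lambda_i=2B^{-i},\quad L=\lceil\log_2(60\sqrt d\,B^3)\rceil,\quad\delta=\frac{8^{-L}}{C_1\sqrt B},\quad J=\lceil\log_2(1/\delta)\rceil.$$
> The absolute constant $C_1$ is fixed in Appendix C.1. Each routine returns 0 on input 0.
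>
> - $\mathsf{Solve}_0(b)$ returns $b/2$.
> - $\mathsf{Refine}_i(b)$ starts at $w=0$, performs $w\leftarrow w+\mathsf{Solve}_i\big(b-(\Sigma_N+\lambda_iI)w\big)$ exactly $J$ times, and returns $w$.
> - $\mathsf{Solve}_{i+1}(b)$ sets $\mathsf S=\mathsf{Refine}_i$, $w_0=B\,\mathsf S(b)$ and $R=2\sqrt{B\,b\cdot w_0}$. It returns $w_L$, where
> $$w_{t+1}=w_t+\frac{4^{t+1}}{3R^2}\,\mathsf S\Big(\nabla Q_N\Big(\mathsf S\big(b-(\Sigma_N+\lambda_{i+1}I)w_t\big)\Big)\Big).$$

**Theorem 3.4.** Let $\ell\ge d$ and $N\ge C\ell^4\kappa^{19/k}$. With probability at least $1-e^{-\ell}$, we have $\frac12\Sigma\preceq\Sigma_N\preceq\frac32\Sigma$ and
$$\|\mathsf{Solve}_k(b)-\Sigma^{-1}b\|_\Sigma\le\tfrac23\|\Sigma^{-1}b\|_\Sigma\qquad\text{for all }b\in\mathbb R^d.$$
One call takes at most $(C\log(d\kappa))^{2k}$ steps of width one and stores $O(k)$ vectors.

*Proof.* See Appendix C.1. ∎

**Corollary 3.5.** Let $\mathcal F$ be a convex $C^2$ loss with a minimizer. Suppose that $\nabla^2\mathcal F\preceq\beta\Sigma$ everywhere, and that $\nabla^2\mathcal F\succeq\alpha\Sigma$ on $\{\mathcal F\le\mathcal F(\theta_0)\}$, with $\alpha>0$. On the event of Theorem 3.4, each update
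$$\theta\leftarrow\theta-\beta^{-1}\mathsf{Solve}_k(\nabla\mathcal F(\theta))$$
multiplies $\mathcal F-\min\mathcal F$ by at most $1-\alpha/(2\beta)$.

*Proof.* See Appendix C.2. ∎

For empirical least squares with arbitrary labels, one can take $\beta/\alpha=3$. For binary logistic regression with a minimizer and $\theta_0=0$, the ratio depends only on the labels and the whitened samples $\mathbf z_i$.

**Corollary 3.6.** Let $a>0$ and $\varepsilon\le1/2$. For uniform data with linear labels, a one-pass algorithm that stores $O_a(d)$ real numbers achieves $\|\theta-\theta^*\|_\Sigma\le\varepsilon\|\theta^*\|_\Sigma$, with probability at least $0.99$, from
$$O_a\big(d^4(d\kappa)^a|\log\varepsilon|^{1+a}\big)$$
samples.

*Proof.* See Appendix C.2. ∎

When $\kappa=d^K$, the exponent of $d$ is therefore arbitrarily close to 4 for every fixed $K$. Accelerated SGD has the bound $\widetilde O(d\sqrt\kappa)$ (Jain et al., 2018), which is larger once $K>6$. The stochastic method of Kelner et al. (2022) avoids polynomial dependence on $\kappa$ for clustered spectra only. Sharan et al. (2019) conjectured that, for Gaussian features, subquadratic memory forces $d\cdot\operatorname{poly}(\kappa)$ samples. Corollary 3.6 shows that uniform features have no such barrier in exact arithmetic. It does not address their conjecture itself.

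### 3.3 Cumulant gradient descent for general distributions

For other laws, the fourth cumulants may vanish or have mixed signs. We then use cumulants of other orders, and we follow each descent step by an ascent step with the same learning rate. Such a pair contracts regardless of the sign of the cumulant.

**Theorem 3.7.** Let the laws of the $z_j$ belong to a fixed finite family with all moments finite. Let $\|\theta_0-\theta^*\|_\Sigma\le1$ and $0<\varepsilon\le1$. Suppose the variances $\sigma_j$ of the Gaussian components lie in a known compact set $S\subset[1/\kappa,1]$, and choose $T_0$ with $E_{T_0}(S)\le\varepsilon$. If there are no Gaussian components, take $T_0=0$. Put
$$\Gamma=\kappa^{T_0+1}d/\varepsilon.$$
There are a constant $C$, depending only on the family, and a predetermined sequence of $T\le C\log\Gamma$ gradient steps on $\mathcal L_N$ and on sample cumulants of $\rho$, with signed learning rates, with the following property. If $N\ge\Gamma^C$, then $\|\theta_T-\theta^*\|_\Sigma\le3\varepsilon$ with probability at least $0.99$.

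*Proof.* See Appendix D.1. ∎

In particular, $O(\log(\kappa d/\varepsilon))$ steps and polynomially many samples suffice for i.i.d. components from any non-Gaussian law with finite moments.

**Remark 3.8.** The dependence on $T_0$ is necessary. Suppose there are at least $16n(T+1)^2$ Gaussian components and the target depends only on them. A method for the Gaussian problem can simulate the other components and average its predictor over them, which does not increase the error. Proposition 2.4 then shows that the guarantee above forces $E_T(S)\le6\varepsilon$.

It also matters that the independent components are the principal ones. For linear predictors, the proof of Proposition 2.4 uses only the isotropy of $\mathbf z$. Its conclusion therefore holds for data $\mathbf x=A\mathbf z$ with uniform $\mathbf z$ and a general matrix $A$.

## 4 Conclusion

For data with independent principal components, the cost of multiple scales depends on the distribution and on the loss. Gaussian components obey the classical polynomial bounds. Non-Gaussian components can be learned in logarithmically many steps, and for uniform data a single increasing learning rate schedule is optimal among fourth-order span methods. We have not optimized the sample sizes, and the smallest $N$ at which the separation appears remains open.

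## A Notations and lemmas for the proofs

Our algorithms commute with orthogonal changes of coordinates, so we take $U=I$ except in Appendix D.2. Products, quotients and powers of vectors are entrywise, and $\cdot$ is the inner product. The whitened error is $e=D(\theta-\theta^*)$. Thus
$$\rho=e\cdot\mathbf z,\qquad\|e\|=\|\theta-\theta^*\|_\Sigma,\qquad\nabla\mathcal L=De.$$
The value of $C$ may change between occurrences.

By (1), $\nabla\mathcal K_N(\theta)=D\Phi_N(e)$ and $\nabla Q_N(w)=D\Phi_N(Dw)$, where
$$\Phi_N(e)=\tfrac56\Big(3\langle(e\cdot\mathbf z)^2\rangle_N\langle(e\cdot\mathbf z)\mathbf z\rangle_N-\langle(e\cdot\mathbf z)^3\mathbf z\rangle_N\Big).$$
For uniform data, the population version of $\Phi_N(e)$ is $e^3$. Call a sample *$\delta$-accurate* if
$$\|\langle\mathbf z\mathbf z^T\rangle_N-I\|\le\delta\qquad\text{and}\qquad\|\Phi_N(e)-e^3\|\le\delta\|e\|^3\quad\text{for all }e.$$

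**Lemma A.1.** Let $\delta\le1$, $\ell\ge d$ and $N\ge C(\ell/\delta^2+\ell^2/\delta)$. A uniform sample is $\delta$-accurate with probability at least $1-\exp(-\ell)$.

*Proof.* We use the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If $Y_i$ are i.i.d. copies of $Y$ and $\Pr(|Y|>s)\le8\exp(-\sqrt s/2)$ for all $s>0$, then
$$\Pr\Big(|\langle Y\rangle_N-\langle Y\rangle|>C\big(\sqrt{t/N}+t^2/N\big)\Big)\le2\exp(-t)\qquad(t>0).$$
For a unit vector $a$, we have $\Pr(|a\cdot\mathbf z|>s)\le2\exp(-s^2/2)$. The inequality therefore applies to products of two or four such linear forms.

Take a $1/8$-net of the unit sphere with at most $17^d$ points. The norm of a bilinear or four-linear form is at most twice its largest absolute value on the net. Apply a union bound with $t=14\ell$. With probability at least $1-\exp(-\ell)$, the second and fourth sample moment tensors are within $\delta_0=C(\sqrt{\ell/N}+\ell^2/N)$ of their means in this norm. For $\delta_0\le1$, this gives
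$$\|\Phi_N(e)-e^3\|\le\tfrac56\big(3(2\delta_0+\delta_0^2)+\delta_0\big)\|e\|^3\le9\delta_0\|e\|^3.$$
The hypothesis on $N$ makes $9\delta_0\le\delta$. ∎

**Lemma A.2.** If $E_T(S)>0$, there are $\lambda_0,\dots,\lambda_T\in S$ and weights $\omega_i\ge0$ with sum 1 such that $\sum_i\omega_i|p(\lambda_i)|\ge E_T(S)$ whenever $\deg p\le T$ and $p(0)=1$.

*Proof.* Give the polynomials of degree at most $T$ the supremum norm on $S$. The dual unit ball is the convex hull of the signed evaluations at points of $S$. The functional $p\mapsto E_T(S)p(0)$ has norm 1, so it lies on the boundary of this ball. By Carathéodory's theorem in a supporting hyperplane, it is a convex combination of at most $T+1$ signed evaluations. ∎

## B Proof of convergence properties of CuGD

### B.1 Proof of Theorem 3.1

(a) Put $s_t=3^tv_{t,j}/R$. By (2), $s_{t+1}=3s_t-4s_t^3$. The claim follows from $\sin3\phi=3\sin\phi-4\sin^3\phi$.

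(b) By Lemma A.1, we may assume that the sample is $\delta$-accurate with
$$\delta=\frac{3-\gamma}{12(\kappa d)^{3/2}}.$$
Then $\|\nabla\mathcal L_N(\theta_0)-v_0\|\le\delta\|e_0\|\le\delta\sqrt\kappa\|v_0\|\le\frac12\|v_0\|$. Hence $\|v_0\|\le R\le3\|v_0\|$. The case $v_0=0$ is trivial, so assume $R>0$.

Since $v_t=De_t$, the iteration reads
$$v_{t+1}=v_t-\eta_t(v_t^3+\zeta_t),\qquad\zeta_t=D^3\big(\Phi_N(e_t)-e_t^3\big).$$
From $\|e_t\|\le\sqrt{\kappa d}\,\|v_t\|_\infty$ we get $\|\zeta_t\|_\infty\le\frac{3-\gamma}{12}\|v_t\|_\infty^3$.

Put $s_t=\gamma^tv_t/R$ and suppose $\|s_t\|_\infty\le1$, as holds for $t=0$. Then
$$\|s_{t+1}\|_\infty\le\frac\gamma3\|3s_t-4s_t^3\|_\infty+\frac{4\gamma}3\cdot\frac{3-\gamma}{12}\le\frac\gamma3+\frac{3-\gamma}3=1.$$
Thus $\|v_t\|\le\sqrt d\,\gamma^{-t}R\le3\sqrt d\,\gamma^{-t}\|v_0\|$ for all $t$. The second bound follows from $\|e_t\|\le\sqrt\kappa\|v_t\|$ and $\|v_0\|\le\|e_0\|$. ∎

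### B.2 Proof of Theorem 3.2

Choose the target so that $e_0=(1,\dots,1)$. The first and third moments of $\rho$ vanish. The second is $\|e\|^2$, and the fourth is $3\|e\|^4-\frac65\sum_je_j^4$. Every fourth-order span method therefore satisfies
$$e_{t+1}\in e_0+\Sigma\operatorname{span}\{e_s,e_s^3:s\le t\}.$$
By induction, $e_{t,j}=p_t(\sigma_j)$ for a polynomial $p_t$ with $p_t(0)=1$ and $\deg p_t\le(3^t-1)/2$.

(a) Let $M=3^T$, $a_j=\sin\frac{(2j-1)\pi}{2M}$ and $\sigma_j=a_j^2$, for $1\le j\le(M+1)/2$. Then $1/M\le a_j\le1$ and $\|v_0\|_\infty=1$. Also $v_{T,j}=P(a_j)$, where $P(a)=a\,p_T(a^2)$.

Both $P$ and $P_*(a)=M^{-1}\sin(M\arcsin a)$ are odd polynomials of degree at most $M$, with derivative 1 at zero. Moreover, $P_*(a_j)=(-1)^{j-1}/M$. Suppose $|P(a_j)|<1/M$ for all $j$. Then $P_*-P$ is nonzero and alternates in sign at the $a_j$. It has at least $(M-1)/2$ positive roots, as many negative roots, and a root of order at least three at zero. This gives $M+2$ roots, a contradiction.

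(b) Apply Lemma A.2 with $S=[1/\kappa,1]$ and degree $k=(3^T-1)/2$. Since $d\ge2(k+1)$, we can give each $\lambda_i$ a multiplicity of at least $\omega_id/2$, with total multiplicity $d$. Jensen's inequality and (3) yield
$$\frac{\|e_T\|^2}{\|e_0\|^2}\ge\frac12\sum_i\omega_ip_T(\lambda_i)^2\ge\frac12E_k(S)^2\ge\frac18.\qquad∎$$

## C Proof of convergence properties of the multilevel scheme

### C.1 Proof of Theorem 3.4

The parameters satisfy $1/\delta\le Cd^{3/2}\kappa^{19/(2k)}$. By Lemma A.1, the sample is $\delta$-accurate with the stated probability, which also gives the bounds on $\Sigma_N$. The rest of the proof is deterministic. It remains valid if each evaluation uses a different $\delta$-accurate sample.

Put $M_i=\Sigma+\lambda_iI$ and $|b|_i=\|M_i^{-1/2}b\|$. We prove by induction that
$$|b-M_i\,\mathsf{Solve}_i(b)|_i\le\tfrac12|b|_i\qquad\text{for all }b.\tag{4}$$
For $i=0$ the residual is $-\Sigma b/2$, so (4) holds. Assume (4) at level $i$.

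**Step 1: refinement.** In $\mathsf{Refine}_i$, let $v=b-M_iw$ be the true residual and $\hat v$ the computed one. If $|v|_i\le|b|_i$, then $|\hat v-v|_i\le\delta\|w\|_{M_i}\le2\delta|b|_i$. The next true residual has norm at most
$$|v-\hat v|_i+\tfrac12|\hat v|_i\le\tfrac12|v|_i+3\delta|b|_i\le|b|_i.$$
After $J$ iterations,
$$|b-M_i\,\mathsf{Refine}_i(b)|_i\le(2^{-J}+6\delta)|b|_i\le7\delta|b|_i.\tag{5}$$

**Step 2: normalized coordinates.** Write $\tilde b=M_i^{-1/2}b$ for right-hand sides and $\tilde w=M_i^{1/2}w$ for solutions. Define
$$\nu_j=\frac{\sigma_j}{\sigma_j+\lambda_i},\qquad h_j=\frac{\sigma_j+\lambda_{i+1}}{\sigma_j+\lambda_i}.$$
Then $\nu_j\le h_j\le1$, $h_j\ge1/B$ and $Bh_j-1=(B-1)\nu_j$. By (5) and $\delta$-accuracy, the operations act in these coordinates as follows.

- $\mathsf S$ is the identity, up to relative error $7\delta$.
- $\nabla Q_N$ is $\tilde w\mapsto\nu^2\tilde w^3$, up to error $\delta\|\tilde w\|^3$.
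- $\Sigma_N+\lambda_{i+1}I$ is $\tilde w\mapsto h\tilde w$, up to error $\delta\|\sqrt h\,\tilde w\|$.

Let $b\ne0$, and let $v_t=\tilde b-h\tilde w_t$ be the true residual in $\mathsf{Solve}_{i+1}$. Then
$$v_0=-(B-1)\nu\tilde b+\xi_{-1},\qquad\|\xi_{-1}\|\le7\delta B\|\tilde b\|.$$
Since $b\cdot\mathsf S(b)$ lies between $(1-7\delta)\|\tilde b\|^2$ and $(1+7\delta)\|\tilde b\|^2$, we have
$$\|v_0\|\le(1+7\delta)B\|\tilde b\|\le R\le3B\|\tilde b\|.$$

**Step 3: the error in one update.** Suppose $\|v_t\|\le2R$. Then
$$\|\sqrt h\,\tilde w_t\|=\|(\tilde b-v_t)/\sqrt h\|\le3\sqrt B\,R.$$
The computed residual is therefore within $3\delta\sqrt B\,R$ of $v_t$. Since $\delta\sqrt B\le1$, its image under $\mathsf S$ is within $C\delta\sqrt B\,R$ of $v_t$ and has norm at most $CR$.

On a ball of radius $CR$, the map $v\mapsto\nu^2v^3$ has Lipschitz constant $O(R^2)$. After applying $\nabla Q_N$ and $\mathsf S$, we thus obtain $\nu^2v_t^3$ up to error $C\delta\sqrt B\,R^3$. Consequently
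$$v_{t+1}=v_t-\frac{4^{t+1}}{3R^2}h\nu^2v_t^3+\xi_t,\qquad\|\xi_t\|\le C_1\delta\sqrt B\,4^tR=4^t8^{-L}R.\tag{6}$$
This fixes the absolute constant $C_1$. We take $C_1\ge28$, so that the bound also covers $\xi_{-1}$. The bounds for $-1\le t<L$ sum to at most $2^{-L}R/3$.

**Step 4: the cubic recursion.** Put $s_{t,j}=2^t\sqrt{h_j}\,\nu_jv_{t,j}/R$. We claim that, for $0\le t\le L$,
$$|s_{t,j}|\le1,\qquad|v_{t,j}|\le B\nu_j|\tilde b_j|+\sum_{\tau=-1}^{t-1}|\xi_{\tau,j}|.\tag{7}$$
Step 2 gives the case $t=0$. If (7) holds at $t<L$, then $\|v_t\|\le2R$, so (6) applies and reads
$$v_{t+1,j}=\big(1-\tfrac43s_{t,j}^2\big)v_{t,j}+\xi_{t,j}.$$
The factor in parentheses has absolute value at most 1, which gives the second part of (7) at $t+1$. For the first part,
$$|s_{t+1,j}|\le\tfrac23|3s_{t,j}-4s_{t,j}^3|+2^{t+1}\|\xi_t\|/R\le\tfrac23+\tfrac14<1.$$

**Step 5: closing the induction.** We have $|b-M_{i+1}w_L|_{i+1}=\|v_L/\sqrt h\|$ and $|b|_{i+1}=\|\tilde b/\sqrt h\|\ge R/(3B)$.

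By the second part of (7), the coordinates with $\nu_j\le1/(4B)$ contribute at most $\frac14|b|_{i+1}+\sqrt B\,2^{-L}R$ to $\|v_L/\sqrt h\|$. By the first part, each other coordinate satisfies
$$\frac{|v_{L,j}|}{\sqrt{h_j}}\le\frac{2^{-L}R}{h_j\nu_j}\le4B^22^{-L}R.$$
Hence
$$\|v_L/\sqrt h\|\le\big(\tfrac14+15\sqrt d\,B^32^{-L}\big)|b|_{i+1}\le\tfrac12|b|_{i+1},$$
which is (4) at level $i+1$.

**Step 6: the last shift and the cost.** Since $\lambda_k=1/(8\kappa)$, we have $\lambda_k/(\sigma_j+\lambda_k)\le1/9$. For $w=\mathsf{Solve}_k(b)$, (4) gives
$$\|w-\Sigma^{-1}b\|_\Sigma\le\|w-M_k^{-1}b\|_{M_k}+\|(M_k^{-1}-\Sigma^{-1})b\|_\Sigma\le\big(\tfrac12+\tfrac19\big)\|\Sigma^{-1}b\|_\Sigma.$$

The step counts satisfy $T_0=0$ and $T_{i+1}=(2L+1)J(T_i+1)+2L$. Thus $T_k\le((2L+1)(J+1))^k\le(C\log(d\kappa))^{2k}$. Each active routine stores $O(1)$ vectors, and the recursion depth is $O(k)$. ∎

### C.2 Proofs of Corollaries 3.5 and 3.6

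For Corollary 3.5, let $b=\nabla\mathcal F(\theta)$ and $w=\mathsf{Solve}_k(b)$. The upper Hessian bound gives
$$\mathcal F(\theta)-\mathcal F(\theta-w/\beta)\ge\frac1{2\beta}\Big(\|b\|_{\Sigma^{-1}}^2-\|w-\Sigma^{-1}b\|_\Sigma^2\Big)\ge\frac5{18\beta}\|b\|_{\Sigma^{-1}}^2.$$
The iterates therefore stay in the initial sublevel set, which is convex. There the lower Hessian bound gives $\|b\|_{\Sigma^{-1}}^2\ge2\alpha(\mathcal F(\theta)-\min\mathcal F)$. The contraction factor is at most $1-5\alpha/(9\beta)$.

For Corollary 3.6, take $k=\lceil38/a\rceil$. Starting at zero, iterate $\theta\leftarrow\theta-\mathsf{Solve}_k(\nabla\mathcal L_N(\theta))$, with a fresh batch for every evaluation. By (1), an evaluation needs only running sums, hence $O(d)$ memory.

If all batches are $\delta$-accurate, each update multiplies $\|\theta-\theta^*\|_\Sigma$ by at most $\delta+\frac23(1+\delta)\le\frac34$. The number of batches is therefore $T=O_a(\log^{2k}(d\kappa)\,|\log\varepsilon|)$. With $\ell=d+\log(100T)$, they are all $\delta$-accurate with probability at least $0.99$. The total sample size $CT\ell^4\kappa^{19/k}$ satisfies the claimed bound. ∎

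## D Proofs for other distributions

### D.1 Proof of Theorem 3.7

Constants now depend on the family of laws. Let $c_{j,q}$ be the $q$-th cumulant of $z_j$. The Gaussian law is determined by its moments, so there is $\bar q$ such that every non-Gaussian law in the family has a nonzero cumulant of order between 3 and $\bar q$. Let $\bar c\ge1$ bound the absolute values of all cumulants of these orders.

Let $\mathcal K_q$ be $1/q$ times the $q$-th cumulant of $\rho$. By independence, $\mathcal K_q=\frac1q\sum_jc_{j,q}e_j^q$. We first analyze the schedule with population gradients.

**Step 1: Gaussian components.** Factor an optimal polynomial for $E_{T_0}(S)$ as $\prod_{i=1}^{T_0}(1-\eta_i\lambda)$, with complex $\eta_i$. Replacing each $\eta_i$ by its nearest point in $[1,\kappa]$ does not increase $|1-\eta_i\lambda|$ on $S$. Take $T_0$ steps on $\mathcal L$ with these rates. The Gaussian part of $e$ then has norm at most $\varepsilon$, and every coordinate has absolute value at most $H=\kappa^{T_0}$. This step is omitted if there are no Gaussian components.

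**Step 2: non-Gaussian components.** For each $q=3,\dots,\bar q$, put $p=q-1$ and take $L$ pairs of steps on $\mathcal K_q$. The rates in pair $t=0,\dots,L-1$ are $\eta_t$ and $-\eta_t$, where
$$\eta_t=\frac{(17/16)^t}{2p\bar cH^{p-1}}.$$
Fix $j$, and let $h_t=\eta_t\sigma_jc_{j,q}e_j^{p-1}$ at the start of pair $t$. The pair multiplies $e_j$ by
$$\phi(h_t)=1-h_t\big(1-(1-h_t)^p\big).$$
For $|h|\le1/(2p)$, the mean value theorem gives $1-\phi(h)=ph^2(1-\xi)^{p-1}$ with $(1-\xi)^{p-1}\in[\frac12,2]$. Thus $0\le\phi(h)\le1-ph^2/2$, and
$$|h_{t+1}|\le\tfrac{17}{16}|h_t|\big(1-ph_t^2/2\big)^{p-1}.$$
The right side increases with $|h_t|$ on $[0,1/(2p)]$. At the right endpoint,
$$\big(1-\tfrac1{8p}\big)^{p-1}\le\exp(-1/16)\le\tfrac{16}{17}.$$
Hence $|h_t|\le1/(2p)$ for all $t$. No pair increases $|e_j|$, so the bound $H$ remains valid for the next value of $q$.

If $c_{j,q}\ne0$, the bound on $h_L$ gives
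$$|e_j|^{p-1}\le(16/17)^L\,\bar c\,\kappa H^{p-1}/|c_{j,q}|.$$
Taking $L=\lceil C\log\Gamma\rceil$ makes every non-Gaussian coordinate at most $\varepsilon/\sqrt d$ in absolute value. The Gaussian coordinates do not move. After $T=O(\log\Gamma)$ steps in total, $\|e_T\|\le\sqrt2\,\varepsilon$.

**Step 3: sampling error.** By Chebyshev's inequality and a union bound, with probability at least $0.99$ all sample mixed moments of $\mathbf z$ of order at most $\bar q$ are within $d^C/\sqrt N$ of their means. The $q$-th sample cumulant of $e\cdot\mathbf z$ is a form of degree $q$ in $e$, whose $d^q$ coefficients are fixed polynomials in these moments. Its gradient in $e$ therefore has error at most $\delta\|e\|^{q-1}$ for all $e$, where $\delta=d^C/\sqrt N$. The same holds for $\mathcal L_N$ with $q=2$.

All learning rates and population iterates $e_t$ have size at most $\Gamma^C$. Choose $\tau=\Gamma^{-C}\le\varepsilon$ so small that $\eta_t\bar c\,\tau^{p-1}\le1$ throughout Step 2. As long as the sample iterate is within $\tau$ of the population iterate, one step adds a sampling error of at most $\Gamma^C\delta$.

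On this neighbourhood, a population step from Step 1 has Lipschitz constant at most $\kappa$. In Step 2, we have $\eta_t\sigma_j|c_{j,q}||e_j|^{p-1}\le1$ at the population iterate, both before and in the middle of a pair. The Lipschitz constant is therefore at most $1+p2^p$. The product of all these constants is at most $\kappa^{T_0}C^T\le\Gamma^C$.

By induction, the two trajectories stay within $\Gamma^C\delta$ of each other, provided this quantity is at most $\tau$. That holds when $N$ is at least a sufficiently large power of $\Gamma$. The final error is then at most $\sqrt2\,\varepsilon+\tau\le3\varepsilon$. ∎

### D.2 Proof of Proposition 2.4

We follow the block Krylov approach of Chewi et al. (2023), with a symmetric spectrum as in Dereziński et al. (2026). Assume $E_T(S)>0$, and take $\lambda_i$ and $\omega_i$ from Lemma A.2.

**The instance.** Split $\mathbb R^d$ into $2T+2$ coordinate blocks, indexed by $k=(i,\pm)$, of dimensions $d_k\ge8n(T+1)$. Let $\Lambda$ act on block $k$ as $s_k=\pm\sqrt{\lambda_i}$. Fix a unit vector $a$ whose squared norm in that block is $\pi_k=\omega_i/2$. For a Haar-distributed orthogonal matrix $V$, set
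$$A=V\Lambda V^T,\qquad\mathbf x=A\mathbf z,\qquad\theta^*=A^{-1}Va,$$
where $\mathbf z$ is standard Gaussian. These are Gaussian data with spectrum in $S$ and $\|\theta^*\|_\Sigma=1$.

Write $X=ZA$, and give the method $Z$ and $Va$, which determine the labels. Its $T$ steps can be simulated by $2T$ rounds of $n$ products with $A$.

**Revealing $V$.** We maintain a subspace $K$ on which $V$ is known, starting with $K=\operatorname{span}(a)$. By Haar invariance, conditionally on the history, the restriction of $V$ to $K^\perp$ is a uniformly random isometry onto $(VK)^\perp$.

For each query $w$ in a round, reveal $V^Tw$. If $w\in VK$, its preimage is already known, and we instead reveal the preimage of some vector outside $VK$, if one exists. In either case, the new $K$ has the conditional law of $K$ plus the span of a fresh standard Gaussian vector. At the end of the round, reveal $V$ on $\Lambda K$ and replace $K$ by $K+\Lambda K$. This determines all the requested products. Finally, treat the $n$ columns of the output $W$ as queries, without the last enlargement.

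The final $K$ contains the columns of $V^TW$. It has the law of a subspace of
$$\{q(\Lambda)a:\deg q\le2T\}+\mathcal G,$$
where $\mathcal G$ is spanned by the block projections of $M=n(2T+1)$ independent Gaussian vectors. Note that $\Lambda\mathcal G=\mathcal G$.

**The error.** The predictor depends on a test point only through $(AW)^T\mathbf z$. Its mean squared error is therefore at least the squared distance from $Va$ to the range of $AW$, which is at least $\operatorname{dist}(a,\Lambda K)^2$. Projecting onto $\mathcal G^\perp$ bounds this from below by
$$\min_{\deg P\le2T+1,\ P(0)=1}\ \sum_k\pi_k\beta_kP(s_k)^2.$$
Here $\beta_k\sim\operatorname{Beta}\big(\frac{d_k-M}2,\frac M2\big)$ is the squared distance from a fixed unit vector in block $k$ to a random $M$-dimensional subspace of that block.

Apply Lemma A.2 to the polynomial $p$ defined by $p(s^2)=\frac12(P(s)+P(-s))$. Together with the Cauchy–Schwarz inequality, it gives
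$$E_T(S)^2\le\Big(\sum_k\pi_k|P(s_k)|\Big)^2\le\Big(\sum_k\pi_k\beta_kP(s_k)^2\Big)\Big(\sum_k\frac{\pi_k}{\beta_k}\Big).$$
Since $\mathbb E[1/\beta_k]=(d_k-2)/(d_k-M-2)\le2$, Markov's inequality shows that the last factor is at most 4 with probability at least $1/2$. The mean squared error is then at least $E_T(S)^2/4$. Averaging over $V$ yields a fixed instance with the same property. ∎
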